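# Federated Distributionally Robust Routing with Priority Policies: A Tight Logarithmic Price of Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated group distributionally robust optimization (Group DRO) trains one routing policy for $G$ clients and minimizes the largest expected route cost. Existing analyses show that training approaches stationarity, but not how much a client must lose by sharing. We determine this loss for priority policies, which serve customers in a random order fixed before the instance is seen. When each client draws its customers independently and vehicles have capacity $Q$, the worst-case price of sharing is $\Theta(\min\{\log G,Q\})$. The upper bound holds in every metric and for any number of customers. One communication round with $O(\log G)$ sampled instances per client attains it. Our main tool is a random tree whose cost is governed by the number of clients near a point. For the a priori traveling salesperson problem with $N$ scenarios, it gives a polynomial-time $O(\log N)$ approximation. The previous guarantees were linear in $N$ or logarithmic in the number of points.

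## 1 Introduction

Logistics operators serve different customer distributions, and a routing policy suited to one may serve another poorly. Hamada et al. [2026] train a shared policy by federated Group DRO and prove stationarity rates. Their robustness certificate compares the worst-group cost with a smooth surrogate at the same parameters. It does not compare either quantity with what the clients could achieve separately. The difference is visible in their experiments, where a minority client's own model is 15% cheaper on its distribution than the shared one.

We ask how this *price of sharing* grows with the number of clients. An unrestricted policy can solve every instance optimally, so the question concerns policies of limited expressiveness. We study the simplest autoregressive policies, in which a customer's priority depends only on its location and a random seed. An upper bound for them also holds for any class that contains them.

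A bound in terms of $G$ alone faces two obstacles. **Challenge 1: Tree embeddings pay at every distance scale.** The usual orders come from hierarchical partitions. A hierarchically separated tree on $n$ equally spaced collinear points is already longer than their tour by a factor of order $\log n$. **Challenge 2: Clients disagree on shared regions.** Following one client's tour can force the others to zigzag, and merging tours one at a time gives a bound linear in $G$.

Earlier results avoid only one of these losses. Shmoys and Talwar [2008] obtain a constant factor for a single distribution. For $N$ explicit customer sets in a metric on $V$, van Ee et al. [2018] obtain the ratio $2N-1$, and tree embeddings give $O(\log|V|)$ [Schalekamp and Shmoys, 2008].

Our starting point is that *the number of clients near a point can double only $\log_2G$ times*. Over a range of scales where it does not double, the nearby clients can share one path, paid for once for the whole range. At the remaining scales we use random partitions, stopping wherever the tours are dense enough to pay for a common meeting point. We obtain the following results.

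1. **Tight price of sharing** (Proposition 1, Corollary 1). The price is $\Theta(\min\{\log G,Q\})$. The upper bound is new, and the lower bound adapts a known expander construction.
2. **One-round federated learning** (Algorithm 1, Theorem 1). A polynomial-time procedure attains the bound without knowing the distributions.
3. **A priori routing with explicit scenarios** (Theorem 2). One random master tour is within $O(\log N)$ of the optimal tour of each of $N$ sets, whatever their sizes and lengths.

## 2 Related work

**Group DRO and federated routing.** Worst-group objectives were developed by Mohri et al. [2019] and Sagawa et al. [2020]. They were applied to neural routing by Jiang et al. [2022] and, in federated form, by Hamada et al. [2026]. These works study optimization and generalization within a model class. We study the optimal value itself.

**A priori and universal routing.** Reusing one master tour across instances goes back to Jaillet [1988]. For one distribution with independent customers, constant factors are known [Shmoys and Talwar, 2008, Blauth et al., 2023], and we use the sampling argument of Shmoys and Talwar. The closest work to ours is van Ee et al. [2018]. For all subsets of a metric on $V$, the best randomized ratio is $\Theta(\log|V|)$ [Schalekamp and Shmoys, 2008, Gorodezky et al., 2010, Bhalgat et al., 2011]. Our lower bound uses the two-walk construction of Bhalgat et al. In the plane, a space-filling curve gives $O(\log n)$ for $n$ customers [Platzman and Bartholdi, 1989], and every fixed order loses $\Omega(\sqrt{\log n/\log\log n})$ on some set [Kravaris, 2024].

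**Tree embeddings and network design.** We use the random partitions of Călinescu et al. [2004], the telescoping idea of Fakcharoenphol et al. [2004], and a separation estimate in the style of Mendel and Naor [2007]. Our shared paths resemble layered buy-at-bulk networks [Guha et al., 2001], and we bound them by moat packing [Goemans and Williamson, 1995]. Reweighting to turn average guarantees into a distribution over trees follows Charikar et al. [1998]. The new step combines paths and partitions so that neither the number of scales nor the number of points is charged.

## 3 Problem formulation

### 3.1 Federated routing

Let $(\mathcal X,d)$ be a metric space, taken finite or Euclidean to avoid measurability issues. An instance $I$ consists of a depot and customers with demands in $\{1,\dots,Q\}$. A solution partitions the customers into round trips from the depot, each of demand at most $Q$. Its cost is the total distance, and $\mathrm{opt}(I)$ is the least cost. Each of $G\ge2$ clients holds an instance distribution $\mathcal D_g$.

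**Assumption 1 (Independent customers).** Under $\mathcal D_g$, there are $n_g$ customers with i.i.d. locations, and $\mathbb E\,\mathrm{opt}(I)<\infty$. Depots and demands are arbitrary.

For a policy $\pi$, let $L_g(\pi)$ be its expected cost under $\mathcal D_g$, and put
$$L_g^\star=\mathbb E_{I\sim\mathcal D_g}\mathrm{opt}(I),\qquad L^\star_{\max}=\max_gL_g^\star .$$

A *tour* is a cycle through a finite set, and we identify it with that set. The shortest tour of $S$ has length $\mathrm{tsp}(S)$. Shortcutting a doubled minimum spanning tree gives a *double-tree tour*, of length at most $2\,\mathrm{tsp}(S)$.

### 3.2 Priority policies

A *priority policy* is a distribution over linear orders $\sigma$ of $\mathcal X$. It draws $\sigma$ independently of the instance, sorts the customers, and splits the sequence into consecutive feasible trips as cheaply as possible. On a finite space, this includes generating the sequence by a masked softmax with location-dependent logits. Write $\sigma(S)$ for the length of the cycle through $S$ in the order $\sigma$.

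The *price of sharing* is
$$\mathrm{PoS}(G,Q)=\sup\ \inf_\pi\ \frac{\max_gL_g(\pi)}{L^\star_{\max}},$$
where $\pi$ ranges over priority policies. The supremum is over metrics and clients satisfying Assumption 1 with $L^\star_{\max}>0$.

**Proposition 1 (Unavoidable loss).** $\mathrm{PoS}(G,Q)=\Omega(\min\{\log G,Q\})$.

The proof is in Appendix B.1. For the upper bounds we use the following known result.

**Fact 1** [Fakcharoenphol et al., 2004, Schalekamp and Shmoys, 2008]. On a finite metric space $V$, one can sample in polynomial time an order with $\mathbb E\,\sigma(S)\le O(\log(2|V|))\,\mathrm{tsp}(S)$ for every $S\subseteq V$.

## 4 Algorithm

The main subroutine builds a rooted tree whose depth-first traversal defines an order.

**Input.** We are given a finite space $X=C_1\cup\dots\cup C_N$ with integer distances and a root $o$. Each $C_g$ contains $o$, has a spanning tree with edges of length one, and carries a weight $w_g\ge1$. Let $W=\sum_{g=1}^Nw_g$, and add a dummy set $C_0=\{o\}$ of weight $w_0=W$. Define
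$$\mu(A)=\sum_{g=0}^Nw_g|C_g\cap A|,\qquad m(x,r)=\sum_{g\ge0:\,d(x,C_g)\le r}w_g,\qquad \psi(x,r)=\lfloor\log_2m(x,r)\rfloor .$$
Thus $\mu$ measures weighted length, and $m\in[1,2W]$ measures nearby weight. Balls $B(x,r)$ are closed, and $r_i=100^i$. For $2^j\le2W$, let
$$\rho_j(x)=\min\{r\ge0:m(x,r)\ge2^j\}.$$
This function is integer-valued, 1-Lipschitz, and at most $d(x,o)$.

Every tree node has a location in $X$, and an edge's length is the distance between its two locations. Every node other than the root also has a level. Each $x\in X$ gives a leaf at level $0$. The remaining nodes are busy hubs, trunk nodes, and cells.

**Hubs.** A point $x$ is *rich* at level $i\ge1$ if $d(x,o)\le r_i$ or
$$4\mu(B(x,r_i))\ge r_i\,m(x,r_{i+1}). \tag{1}$$
Otherwise it is *poor*. Let $H_i$ be a maximal set of rich points that contains $o$ and has pairwise distances greater than $2r_i$. A *hub* is a pair $(z,i)$ with $z\in H_i\setminus\{o\}$. Every hub satisfies (1).

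A hub is *quiet of class $j$* if $\psi(z,2r_i)=\psi(z,r_{i+3})=j$, and *busy* if these two values differ. A quiet hub has $2^j\le W$ and
$$\rho_j(z)\le2r_i,\qquad \rho_{j+1}(z)>r_{i+3}. \tag{2}$$
Each busy hub is a node at level $i$. Quiet hubs are replaced by trunks.

**Trunks.** For each class $j$, scan the locations of its quiet hubs in nondecreasing order of $\rho_j$. Keep $y$ if every point already kept is farther than $4\rho_j(y)$ from it. Call the resulting set $Y_j$, and take a double-tree tour of $Y_j\cup\{o\}$ starting at $o$. For $h\in Y_j$, define the integer $e(h)$ by
$$r_{e(h)+1}<\rho_{j+1}(h)\le r_{e(h)+2}.$$

Divide $Y_j$ into *segments* along the tour. The first unassigned point $h$ is a *head*. Its segment consists of $h$ and the subsequent points within tour distance $r_{e(h)}$. Each point of this segment gives a trunk node of level $e(h)$. The parent of a non-head is its predecessor. The parent of $h$ is a busy hub of level $e(h)$ within distance $2r_{e(h)}$, which exists by Lemma A.1.

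**Capture.** A point $c$ is *captured at level $i$* if $d(c,H_i)\le3r_i$. Let $z\in H_i$ be nearest to $c$. The *entry node* of $c$ at level $i$ is:

- the root, if $z=o$;
- the node $(z,i)$, if this hub is busy;
- a class-$j$ trunk node within $8r_i$ of $z$, if the hub is quiet of class $j$. Such a node exists by (2) and the choice of $Y_j$.

**Cells.** Independently at each level $i\ge1$, draw $R_i$ uniformly from $[r_i/4,r_i/2]$ and give each $v\in X$ an independent exponential clock of rate $\mu(\{v\})$. Let $c_i(x)$ be the point of $B(x,R_i)$ with the smallest clock. For each $x$ and $i\ge1$, define the *cell*
$$\nu_i(x)=(i;\ c_i(x),\dots,c_t(x)),$$
where $t\ge i$ is least such that $c_t(x)$ is captured at level $t+1$. Equal tuples are the same node. This cell has level $i$ and location $c_i(x)$. If $t>i$, its parent is $\nu_{i+1}(x)$, obtained by dropping the first center. Otherwise its parent is the entry node of $c_i(x)$ at level $i+1$.

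**Anchors.** Leaves and busy hubs are called *anchors*. Consider an anchor $(a,i)$ with location $a$ and level $i$. If $a$ is captured at level $i+1$, its parent is its entry node at that level. Otherwise its parent is $\nu_{i+1}(a)$. The consecutive cells $\nu_{i+1}(a),\nu_{i+2}(a),\dots$ directly above the anchor form its *chain*, which may be empty.

**Cores.** For $g\ge1$, the *core* $F_g$ consists of:

- (a) every segment whose head satisfies $d(h,C_g)\le r_{e(h)+1}$;
- (b) every cell $\nu_i(y)$ such that $y\in C_g$ and all points of $B(y,r_i/2)$ are poor at level $i$;
- (c) every busy hub $(z,i)$ with $d(z,C_g)\le r_{i+1}$, together with its chain.

The cost $\|F\|$ of a set of nodes is the total length of their parent edges.

**Algorithm 1: One-round federated priority routing**

**Require:** a parameter $\delta\in(0,1/2]$.

1. Each client draws $k=\lceil\log_2(2G/\delta)\rceil$ instances and sends a double-tree tour of the customers of each.
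2. The server sets $N=Gk$, $\Lambda=4N/\delta^2$, and $\alpha=(\text{longest tour length})/\Lambda$. It partitions the received points into clusters by Lemma A.6.
3. In each cluster, it repeatedly builds the tree above and applies exponentiated-gradient updates to the weights (Lemma A.5). It orders the cluster by a depth-first traversal of a randomly chosen one of these trees.
4. It orders the clusters by applying Fact 1 to their centers.
5. Each location inherits the priority of its nearest received point, with ties broken in a fixed way.

The policy is the law of the order produced by steps 2–5.

## 5 Approximation analysis

All implied constants are absolute. Proofs appear in the appendices.

### 5.1 Cost of the tree

Let $P(x)$ be the set of non-root nodes on the path from leaf $x$ to the root.

**Proposition 2 (Weighted tree bound).** The construction of Section 4 is a tree, and for all $x\in X$ and $g\ge1$,
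$$\mathbb E\sum_{h=1}^Nw_h\|F_h\|\le O(\log 2W)\sum_{h=1}^Nw_h|C_h|, \tag{3}$$
$$\mathbb E\,\|P(x)\setminus F_g\|\le O(\log 2W)\,\bigl(1+d(x,C_g)\bigr). \tag{4}$$

Reweighting turns (3) into a bound for each set, and clustering removes the need for a common root.

**Proposition 3 (Orders near given tours).** Let $\Lambda\ge2$ and $\alpha\ge0$. Suppose we are given at most $\Lambda$ tours $C_g$ in $\mathcal X$, with lengths $\ell_g\le\Lambda\alpha$. In time polynomial in the input size and $\Lambda$, one can sample an order such that, for every $g$ and every finite $S\subseteq\mathcal X$,
$$\mathbb E\,\sigma(S)\le O(\log\Lambda)\Bigl(\ell_g+\alpha+\sum_{x\in S}d(x,C_g)\Bigr). \tag{5}$$

### 5.2 Guarantee for the federated algorithm

**Theorem 1 (One-round guarantee).** Under Assumption 1, with probability at least $1-\delta$ over the training instances, the policy of Algorithm 1 satisfies
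$$L_g(\pi)\le O\bigl(\log(G/\delta)\bigr)\,\bigl(L_g^\star+\delta L^\star_{\max}\bigr)\qquad\text{for all }g .$$

**Corollary 1 (Price of sharing).** $\mathrm{PoS}(G,Q)=\Theta(\min\{\log G,Q\})$.

With $\delta=1/G$, the same policy is within $O(\log G)$ of the unrestricted optimum for both the worst-group and the average objective.

### 5.3 Guarantee for explicit scenarios

When the customer sets are known, the additive term can be removed.

**Theorem 2 (Master tours for $N$ scenarios).** Given $N\ge2$ subsets $S_1,\dots,S_N$ of a finite metric space, one can sample in polynomial time an order with
$$\mathbb E\,\sigma(S_g)\le O(\log N)\,\mathrm{tsp}(S_g)\qquad\text{for all }g .$$
The factor is best possible up to a constant.

Averaging over any scenario probabilities gives a randomized $O(\log N)$ approximation for the problem of van Ee et al. [2018].

## 6 Conclusion

Sharing one priority policy among $G$ clients with independent customers costs a factor $O(\log G)$, regardless of geometry and instance size. This is tight once vehicles can serve order $\log G$ customers. The Group DRO weights enter only through a computation at the server, so one round of communication suffices.

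**Limitations.** The constants are large, and we report no experiments. Algorithm 1 reveals the sampled locations to the server and offers no privacy guarantee. The lower bound concerns priority policies in general metrics, so it does not settle the plane or attention models. Assumption 1 excludes generators that resample cluster centers for each instance. Some restriction is necessary, since merging the clients of Appendix B.1 gives a single client with unbounded loss. We leave open the removal of the additive term in Theorem 1 and the worst-group price of a deterministic order.

## A Additional Details and Proofs

### A.1 Proof Roadmap

Stage 1 checks the structure of the tree. Stage 2 bounds separation probabilities, and Stage 3 proves Proposition 2. Stage 4 converts trees into orders and policies.

In Stages 1–3, put $M=\mu(X)\le2\sum_{g\ge1}w_g|C_g|$. We use two estimates repeatedly. First,
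$$d(x,o)\ge2r\quad\Longrightarrow\quad\mu(B(x,2r))\ge r\,m(x,r). \tag{6}$$
Indeed, a set $C_g$ that meets $B(x,r)$ reaches $o$ by unit steps. Its distances from $x$ therefore include every integer in $[\lfloor r\rfloor,\lfloor2r\rfloor]$, and there are more than $r$ of these.

Second, define $\gamma_i(x)=\psi(x,r_{i+4})-\psi(x,r_{i-1})\ge0$. Telescoping gives
$$\sum_{i\ge1}\gamma_i(x)\le5\log_2(2W). \tag{7}$$

### A.2 Stage 1: Structure of the Tree

**Lemma A.1 (Trunks).** The heads of class $j$ satisfy $\sum_hr_{e(h)}\le8M/2^j$. Each head $h$ lies within $2r_{e(h)}$ of a busy hub of level $e(h)$.

*Proof.* The balls $B(y,2\rho_j(y))$ for $y\in Y_j$ are disjoint, and (2) gives $d(y,o)\ge2\rho_j(y)$. Hence (6) yields
$$\sum_{y\in Y_j}\rho_j(y)\le M/2^j. \tag{8}$$

Join two points of $Y_j\cup\{o\}$ when their distance is at most $s$, and let $K(s)$ count the components not containing $o$. The minimum spanning tree has length
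$$\int_0^\infty K(s)\,ds\le2\sum_{t=0}^\infty K(2t).$$
The sum counts pairs $(t,Z)$, where $Z$ is such a component at threshold $2t$. By (8), at most $M/2^j$ pairs have $t<\rho_j(y)$ for all $y\in Z$.

For every other pair, sets of total weight at least $2^j$ come within $t$ of $Z$. They also reach $o$, so they meet the shell $\{x:d(x,Z)=t\}$. A point of this shell is farther than $t$ from all other components, so it determines $(t,Z)$. The shells are therefore disjoint, and there are at most $M/2^j$ of these pairs.

Thus the double-tree tour has length at most $8M/2^j$. From a head $h$, it travels more than $r_{e(h)}$ before reaching the next head or $o$, because $d(h,o)>r_{e(h)+1}$. This proves the first claim.

Now write $e=e(h)$, and let $(h,i)$ be a quiet hub of class $j$. By (2), $e\ge i+2$ and $\rho_j(h)\le r_e/2$. Then (6) gives
$$\mu(B(h,r_e))\ge2^{j-1}r_e>\tfrac14r_e\,m(h,r_{e+1}).$$
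So $h$ is rich at level $e$, and some $z\in H_e$ lies within $2r_e$ of it. We have $z\ne o$ since $d(h,o)>r_{e+1}$. Finally, $(z,e)$ is busy because
$$m(z,2r_e)\le m(h,4r_e)<2^{j+1}\le m(h,r_{e+2})\le m(z,r_{e+3}).\qquad\square$$

**Lemma A.2 (Paths).** The construction is a tree, and levels do not decrease toward the root. An anchor or cell of level $i$ has a parent edge of length at most $11r_{i+1}$. The path from a leaf to any ancestor of level $i$ has length at most $4r_i$.

*Proof.* All points are captured at sufficiently high levels because $o\in H_i$, so cells are well defined. At such levels $H_i=\{o\}$, so only finitely many levels matter. The edge bound follows from the definitions.

Suppose a path enters a trunk through a quiet hub $(z,i)$, reaching a segment with head $h$ and level $e$. Then
$$r_{i+3}<\rho_{j+1}(z)\le\rho_{j+1}(h)+r_e+8r_i\le r_{e+2}+r_e+8r_i,$$
which forces $e\ge i+1$. Hence levels increase strictly, except along a segment and on the edge from its head to a busy hub. There are therefore no cycles.

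We prove the path bound by induction on the level. A cell or hub reached directly from level $i-1$ has path length at most $4r_{i-1}+3r_i\le4r_i$. In the trunk case, the path as far as the busy hub has length at most $4r_{i-1}+11r_i+3r_e\le4r_e$. $\square$

### A.3 Stage 2: Separation Bounds

Consider the rule defining $c_i$, at an arbitrary scale $r$ and for any measure $\mu$ that is positive on balls of radius $r/8$. Denote its center map by $c$. If $u=d(a,y)\le r/8$, then
$$\Pr[c(a)\ne c(y)]\le\frac{8u}{r}\ln\frac{\mu(B(a,r))}{\mu(B(a,r/8))}. \tag{9}$$

To prove this, fix the radius $R$ and put $f(s)=\ln\mu(B(a,s))$. The two centers agree if the smallest clock in $B(a,R+u)$ lies in $B(a,R-u)$. This fails with probability
$$1-e^{f(R-u)-f(R+u)}\le f(R+u)-f(R-u).$$
The integral of the right side over $R\in[r/4,r/2]$ is at most $2u(f(r)-f(r/8))$. Multiplying by the density $4/r$ gives (9).

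**Lemma A.3 (Poor points).** If $a$ is poor at level $s$ and $x,y\in B(a,r_{s-1})$, then $\gamma_s(x)\ge1$ and
$$\Pr[c_s(a)\ne c_s(y)]\le24\,\gamma_s(x)\,d(a,y)/r_s .$$

*Proof.* We have $m(x,r_{s-1})\le m(a,r_s/16)$ and $m(a,r_{s+1})\le m(x,r_{s+4})$. Since $a$ is poor, (6) gives
$$\tfrac{r_s}{2}\,m(x,r_{s-1})\le\mu(B(a,r_s))<\tfrac{r_s}{4}\,m(x,r_{s+4}),\qquad \mu(B(a,r_s/8))\ge\tfrac{r_s}{16}\,m(x,r_{s-1}).$$
The first pair of inequalities implies $\gamma_s(x)\ge1$. The ratio in (9) is at most $2^{\gamma_s(x)+3}\le e^{3\gamma_s(x)}$. $\square$

Two observations connect this estimate to cells.

- **(O1)** If $c$ is not captured at level $s$, every point of $B(c,r_s)$ is farther than $2r_s$ from $H_s$. By maximality of $H_s$, every such point is poor.
- **(O2)** If $\nu_l(a)\ne\nu_l(y)$, then $c_s(a)\ne c_s(y)$ at some level $s$ occurring in the tuple $\nu_l(a)$. Otherwise the two tuples would agree and stop together.

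For an anchor $(a,i)$, let $J(a,i)$ be the maximal, possibly empty, run of levels $s=i+1,i+2,\dots$ with $d(a,H_s)>2r_s$. This run is deterministic, and $a$ is poor at each of its levels.

**Lemma A.4 (Chains).** Let $(a,i)$ be an anchor, let $k>i$, and let $y\in C_g$ satisfy $d(a,y)\le r_{k-1}$. The cells of the chain that have level at least $k$ and are not in part (b) of $F_g$ cost at most
$$D=12\sum_{s\in J(a,i),\ s\ge k}r_{s+1}\mathbf 1[c_s(a)\ne c_s(y)].$$
For every $x\in B(a,r_i)$, we have $\mathbb ED\le288\,r_k\sum_{s\in J(a,i)}\gamma_s(x)$.

*Proof.* Suppose the chain has a cell at level $l$. The preceding node lies within $r_{l-1}/2$ of $a$ and is not captured at level $l$. By (O1), all levels of the chain belong to $J(a,i)$. For $l\ge k$, (O1) also shows that all of $B(y,r_l/2)$ is poor, so $\nu_l(y)$ belongs to part (b).

A cell being counted thus satisfies $\nu_l(a)\ne\nu_l(y)$. Charge it to a level $s\ge l$ given by (O2). Level $s$ receives at most $\sum_{l\le s}11r_{l+1}\le12r_{s+1}$. Lemma A.3 gives the bound on the expectation. $\square$

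### A.4 Stage 3: Cost of the Tree

*Proof of Proposition 2.* We bound the three parts of the cores and then prove (4).

**Segments.** A class-$j$ segment with head $h$ costs at most $3r_{e(h)}$. The cores containing it have total weight at most $m(h,r_{e(h)+1})<2^{j+1}$. By Lemma A.1, each class contributes at most $48M$ to (3). There are at most $\log_2(2W)$ classes.

**Cells.** Fix $g$ and a unit-edge spanning tree of $C_g$ rooted at $o$. Write $x'$ for the parent of $x$ in this tree. Let $E_i$ be the set of points of $C_g$ that are poor at level $i$, and consider the forest induced on $E_i$.

If $y$ qualifies for part (b) at level $i$, the first $r_i/2$ points of its path to $o$ are poor. Hence at most $2|E_i|/r_i$ components contain a qualifying point. The number of level-$i$ cells in part (b) is therefore at most
$$2|E_i|/r_i+\#\{x\in E_i:\nu_i(x)\ne\nu_i(x')\}.$$
By (O1), a point $x\in E_i$ is poor at every level occurring in $\nu_i(x)$. Charging through (O2) as in Lemma A.4, part (b) costs at most
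$$\sum_{s\ge1}\sum_{x\in E_s}\Bigl(2200+12\,r_{s+1}\mathbf 1[c_s(x)\ne c_s(x')]\Bigr).$$
Each summand has expectation $O(\gamma_s(x))$ by Lemma A.3. By (7), the expected total is $O(|C_g|\log2W)$.

**Busy hubs.** Let $(z,i)$ be busy and $x\in B(z,r_i)$. Then $\gamma_i(x)\ge1$, since $B(x,r_{i-1})\subseteq B(z,2r_i)$ and $B(z,r_{i+3})\subseteq B(x,r_{i+4})$.

Suppose this hub belongs to $F_g$. The hub and the first cell of its chain cost $O(r_i)$. By Lemma A.4 with $k=i+2$, the hub and its chain, excluding part (b), have expected cost
$$O(r_i)\sum_{s\in\{i\}\cup J(z,i)}\gamma_s(x).$$
By (1), the cores containing the hub have total weight at most $4\mu(B(z,r_i))/r_i$. Average over $x\in B(z,r_i)$ with respect to $\mu$ and sum over hubs. The contribution to (3) is at most
$$O(1)\sum_{x\in X}\mu(\{x\})\sum_{\text{busy }(z,i):\ d(x,z)\le r_i}\ \ \sum_{s\in\{i\}\cup J(z,i)}\gamma_s(x).$$

For fixed $x$, at most one hub of each level occurs. If $(z,i)$ and $(z',i')$ both occur with $i<i'$, then $d(z,z')\le2r_{i'}$, so $J(z,i)$ ends before $i'$. The innermost ranges are therefore disjoint, and (7) bounds the total by $O(M\log2W)$. This proves (3).

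**Paths outside the core.** Let $k\ge1$ be least with $r_k\ge d(x,C_g)$, so that $r_k\le100(1+d(x,C_g))$. By Lemma A.2, the nodes of $P(x)$ of level at most $k+1$ cost $O(r_k)$.

A hub or head on $P(x)$ of level $l\ge k$ lies within $5r_l$ of $C_g$. Thus it belongs to $F_g$, together with its chain or segment. The only remaining nodes outside $F_g$ are cells in the chain of the last anchor $(a,i)$ on $P(x)$ with $i<k$.

This anchor is determined by the randomness at levels below $k$, and $d(a,C_g)\le4r_{k-1}+r_k\le r_{k+1}$. Condition on those levels and apply Lemma A.4 with $k+2$ in place of $k$ and $a$ in place of $x$. The variable $D$ uses only higher, independent levels. By (7), its expectation is $O(r_k\log2W)$, which proves (4). $\square$

### A.5 Stage 4: From Trees to Policies

Write $\sigma^o(S)$ for the length of the route from $o$ through $S$ in the order $\sigma$ and back to $o$.

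**Lemma A.5 (Common root).** In the setting of Proposition 3, suppose $\alpha>0$ and all $N$ tours contain $o$. Let $U$ be their union. One can sample an order of $U$, in the stated time, such that (5) holds with $\sigma^o$ in place of $\sigma$ for all $S\subseteq U$.

*Proof.* Take $\alpha/|U|$ as the unit of length and round distances up to integers, which preserves the triangle inequality. Subdivide the edges of the complete graph on $U$ into unit edges. Let $X$ consist of the vertices on the tours, with the shortest-path metric. Tour $g$ becomes a set of at most
$$b_g=|U|(\ell_g/\alpha+1)$$
points, and $b_{\max}/b_g\le\Lambda+1$.

For a probability vector $q$, choose $w_g=(Nq_g+1)b_{\max}/b_g$. Then $w_g\ge1$, $W\le2N(\Lambda+1)$, and $\sum_gw_gb_g=2Nb_{\max}$. With $f_g=\|F_g\|/b_g$, inequality (3) gives
$$\mathbb E\sum_gq_gf_g=O(\log\Lambda).$$

The size of $X$, the time to build a tree, and a deterministic upper bound $R\ge1$ on all $f_g$ are polynomial in $|U|$ and $\Lambda$. Starting from uniform weights, build $T=\lceil R^2\ln2N\rceil$ trees with fresh randomness and the updates
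$$q_g^{(t+1)}\propto q_g^{(t)}\exp(\eta f_g^{(t)}),\qquad\eta=R^{-1}\sqrt{8\ln N/T}.$$
For every sequence of gains in $[0,R]$, this rule has regret at most $R\sqrt{T\ln N/2}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hence, for every $g$,
$$\frac1T\sum_tf_g^{(t)}\le1+\frac1T\sum_t\sum_hq_h^{(t)}f_h^{(t)}.$$
The tree of a uniformly random iteration therefore has $\mathbb E\|F_g\|=O(b_g\log\Lambda)$ for every $g$. It also satisfies (4), which holds for every choice of weights.

In depth-first order, $\sigma^o(S)\le2\|F_g\|+2\sum_{x\in S}\|P(x)\setminus F_g\|$. Return to the original units. Rounding and the additive ones in (4) contribute $O(\alpha\log\Lambda)$, since $|S|\le|U|$. $\square$

**Lemma A.6 (Clustering).** Let a finite set $U$ be covered by at most $\Lambda$ tours of length at most $\Lambda\alpha$, where $\alpha>0$ and $\Lambda\ge2$. One can sample a scale $r\in[\alpha\Lambda^{-O(1)},\alpha]$ and a partition of $U$ into $\Lambda^{O(1)}$ clusters $A\subseteq B(c_A,r/2)$, with distinct centers $c_A\in U$, such that
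$$\mathbb E\bigl[r\,\mathbf 1[x,y\text{ lie in different clusters}]\bigr]=O(d(x,y)). \tag{10}$$
For a tour $C$ of length $\ell$, put $t(C,A)=r+\mathrm{tsp}(\{c_A\}\cup(C\cap A))$ if $C$ meets $A$, and $t(C,A)=0$ otherwise. Then
$$\mathbb E\sum_At(C,A)=O(\ell+\alpha). \tag{11}$$

*Proof.* Let $p=\lceil\log_2\Lambda\rceil$, and take a maximal $8^{-p}\alpha$-separated set $Z\subseteq U$. Each covering tour contains at most $1+8^p\Lambda$ of its points, so $|Z|=\Lambda^{O(1)}$.

Draw $r$ uniformly from $\{8^{-s}\alpha:0\le s<p\}$. Assign centers by the rule of (9), with $\mu$ the counting measure on $Z$. Using (9) when $d(x,y)\le r/8$, and the trivial bound otherwise, we get
$$r\Pr[c(x)\ne c(y)\mid r]\le8\,d(x,y)\Bigl(1+\ln\frac{\mu(B(x,r))}{\mu(B(x,r/8))}\Bigr).$$
The logarithms telescope, so their average over $r$ is at most $(\ln|Z|)/p=O(1)$. This proves (10).

Shortcut $C$ to $U$, and suppose that $K$ of its edges join different clusters. Deleting them leaves at most $K+1$ arcs. Linking both ends of each arc to its center gives $\sum_At(C,A)\le\ell+2r(K+1)$. Now (11) follows from (10). $\square$

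Suppose each cluster has an order $\sigma_A$, and the clusters are concatenated according to an order $\sigma_0$ of their centers. Let $Z_S$ be the set of centers of the clusters that meet $S$. The triangle inequality gives
$$\sigma(S)\le\sigma_0(Z_S)+\sum_{A:\,A\cap S\ne\emptyset}\sigma_A^{c_A}(S\cap A). \tag{12}$$

*Proof of Proposition 3.* Let $U$ be the union of the tours, and give each location the priority of its nearest point in $U$. Replacing $x\in S$ by that point changes the route length by at most $2d(x,C_g)$ and at most doubles its distance to $C_g$. So we may assume $S\subseteq U$. Put $\Gamma=\sum_{x\in S}d(x,C_g)$, and note that $\mathrm{tsp}(S)\le\ell_g+2\Gamma$. If $\alpha=0$, then $|U|\le\Lambda$ and Fact 1 suffices.

Otherwise apply Lemma A.6. In each cluster $A$, take a double-tree tour of $\{c_A\}\cup(C_h\cap A)$ for every $h$. These tours have length at most $2(\ell_h+r)\le\Lambda^{O(1)}r$. Order $A$ by Lemma A.5, with root $c_A$ and with $r$ in place of $\alpha$. Order the centers by Fact 1.

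For each $x\in S$, fix a nearest point of $C_g$, and let $K$ count those $x$ separated from that point. At most $K$ clusters meet $S$ but not $C_g$. A separated point is within $r$ of its center, which lies on every local tour. Also,
$$\mathrm{tsp}(Z_S)\le\mathrm{tsp}(S)+r|Z_S|\le\ell_g+2\Gamma+\sum_At(C_g,A)+rK.$$
Given the partition, (12) therefore has expectation at most
$$O(\log\Lambda)\Bigl(\ell_g+\Gamma+\sum_At(C_g,A)+rK\Bigr).$$
Equation (10) gives $\mathbb E[rK]=O(\Gamma)$, and (11) completes the proof. $\square$

*Proof of Theorem 1.* **Capacity.** We use the tour-partitioning argument of Altinkemer and Gavish [1987]. Let $I$ have depot $v$, customers $S$, and demands $a_x$. Visiting the customers in priority order from $v$ and returning costs at most $\sigma(S)+\mathrm{opt}(I)$.

Lay out the demands as consecutive half-open intervals on a line, and overlay a uniformly shifted grid of spacing $Q$. Give a separate trip to each customer whose interval contains a grid point. The runs between these customers are feasible. The expected added cost is at most $4\sum_xa_xd(v,x)/Q$. This is at most $2\,\mathrm{opt}(I)$, since every optimal trip carries at most $Q$ and travels at least twice the distance to its farthest customer. Thus the cheapest split costs at most
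$$\sigma(S)+3\,\mathrm{opt}(I). \tag{13}$$

**Sampling.** Clients with $n_g=1$ are served optimally, so suppose $n_g\ge2$. Let $Y$ be a training sample with tour length $\ell(Y)$, and let $x_1,\dots,x_{n_g}$ be fresh customers. By Assumption 1,
$$\mathbb E\sum_id(x_i,Y)\le\mathbb E\sum_i\min_{l\ne i}d(x_i,x_l)\le L_g^\star .$$
The first inequality holds because $Y$ has one more independent point. The second charges each customer to its outgoing edge in an optimal tour.

Hence $\ell(Y)+\mathbb E[\sum_id(x_i,Y)\mid Y]$ has mean at most $3L_g^\star$, and it is at most $6L_g^\star$ with probability at least $1/2$. With probability at least $1-\delta/2$, every client sends such a sample.

By Markov's inequality, with probability at least $1-\delta/2$ the $N$ tours have total length at most $4NL^\star_{\max}/\delta$. In that case $\alpha\le\delta L^\star_{\max}$. On both events, apply (5) to a good sample of each client and use (13). Finally, $\log\Lambda=O(\log(G/\delta))$. $\square$

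*Proof of Corollary 1.* Theorem 1 with $\delta=1/2$ gives the bound $O(\log G)$. An optimal trip serves at most $Q$ customers, so serving each customer separately costs at most $Q\,\mathrm{opt}(I)$. Proposition 1 supplies the lower bound. $\square$

## B Additional Theoretical Results

### B.1 The Lower Bound

*Proof of Proposition 1.* There is a constant $D$ such that, for every $s$, some $D$-regular multigraph on $s^2$ vertices has all nontrivial random-walk eigenvalues in $[-1/2,1/2]$. A fixed power of the Margulis–Gabber–Galil graph has this property [Hoory et al., 2006, Section 8]. For a large integer $k$, take such a graph on $n=k^2D^{4k}$ vertices, with its shortest-path metric. Its diameter is $O(\log n)=O(k)$. Fix any vertex as the depot.

Create one client for each ordered pair of walks with $k$ positions each. There are $(nD^{k-1})^2=2^{O(k)}$ clients. A client draws $2k$ unit-demand customers independently and uniformly from its $2k$ positions. If $Q\ge2k$, following both walks shows that $L_g^\star=O(k)$.

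Fix an order and divide it into $k$ consecutive blocks of equal size. A uniformly random client corresponds to two independent stationary walks. Let $Z$ count the visits of one walk to a fixed block. Two positions $t$ steps apart both lie in the block with probability at most $k^{-2}+2^{-t}k^{-1}$. Hence $\mathbb EZ=1$ and $\mathbb EZ^2\le4$, so $\Pr[Z>0]\ge1/4$.

Both walks thus meet the block with probability at least $1/16$. Their starting points are within distance $3k$ with probability at most $D^{3k+1}/n\le1/32$. So, with probability at least $1/32$, the block contains two of the client's positions at distance at least $k$. Splitting the $2k$ draws into halves shows that both are drawn with probability at least $(1-e^{-1/2})^2>1/7$.

In that event, the route travels at least $k$ between its first and last customers in the block, with or without depot returns. Summing over blocks, the average client pays at least $k^2/224$ in expectation. This holds for every order, and hence for every priority policy.

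Choose $k=\Theta(\min\{\log G,Q\})$ with a small enough constant, and duplicate clients to reach $G$. When this $k$ is bounded, the claim follows from $\mathrm{PoS}\ge1$. $\square$

### B.2 Explicit Scenarios

*Proof of Theorem 2.* Discard sets with fewer than two points. Points in no remaining set may be placed anywhere in the order. Let $C_g$ be a double-tree tour of $S_g$, with length $\ell_g$, and put $\kappa_g=\lfloor\log_N\ell_g\rfloor$. Define
$$V_l=\bigl\{x:\min\{\kappa_g:x\in S_g\}=l\bigr\}.$$
At most $N$ of these sets are nonempty, and $V_l$ is covered by the tours with $\kappa_h=l$. Apply Lemma A.6 to each nonempty $V_l$, with $\alpha=N^l$ and $\Lambda=N$. This gives $N^{O(1)}$ clusters in total. Write $r_A$ for the scale of cluster $A$.

For a cluster $A\subseteq V_l$, concatenating tours at $c_A$ shows that
$$t(C_g,A)\le\sum_{h:\,\kappa_h=l}t(C_h,A)\le N(N^{l+1}+2r_A)\le N^{O(1)}r_A. \tag{14}$$

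The set $S_g$ meets $V_l$ only when $l\le\kappa_g$. Use (11) directly for $l\in\{\kappa_g-1,\kappa_g\}$. For smaller $l$, use the first inequality of (14) and then (11). This gives
$$\mathbb E\sum_At(C_g,A)=O\Bigl(\ell_g+\sum_{h:\,\kappa_h\le\kappa_g-2}\ell_h\Bigr)=O(\ell_g), \tag{15}$$
because each $\ell_h$ in the sum is at most $\ell_g/N$.

In each cluster, apply Lemma A.5 to double-tree tours of the sets $\{c_A\}\cup(S_g\cap A)$, with $r_A$ in place of $\alpha$. By (14), the parameter $\Lambda$ is $N^{O(1)}$. If $S_g$ meets $A$, its conditional expected cost there is $O(\log N)\,t(C_g,A)$.

Order all cluster centers together by Fact 1. The centers used by $S_g$ satisfy
$$\mathrm{tsp}(Z_{S_g})\le\ell_g+\sum_{A:\,A\cap S_g\ne\emptyset}r_A\le\ell_g+\sum_At(C_g,A).$$
Equations (12) and (15) now give $\mathbb E\,\sigma(S_g)=O(\log N)\,\ell_g$, as required.

For tightness, take the position sets of Appendix B.1 as scenarios. There are $2^{O(k)}$ of them, and each has a tour of length $O(k)$. The same block argument shows that every order has average cost $\Omega(k^2)$. $\square$
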